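\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.3in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Sym}{\operatorname{Sym}}

\title{Common Feedback and the Number of Parameters\\
of a Controllable Linear Ensemble}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
By a theorem of Chen, a real-analytic linear ensemble system whose parameters fill an open set in $\R^d$, $d\ge2$, is never $\mathrm{L}^p$-controllable for $p\ge2$. We ask whether this can be repaired by closing the same linear time-invariant feedback loop around every individual system. For systems with $m$ inputs and $q$ measured outputs, the largest $d$ for which some real-analytic ensemble can be repaired is exactly $m+q$. If the controller consists of integrators and delays, the ensemble starts at rest, and the final time is free, then the largest $d$ is the smaller of $m+q$ and one plus the rational rank of the delays. Within these bounds, one explicit controller works for generic real-analytic ensembles over sufficiently small parameter balls.
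\end{abstract}

\section{Introduction and Main Result}
A linear ensemble system is a family of systems $\dot x=A(\sigma)x+B(\sigma)u$ that all receive the same input $u(t)$. The index $\sigma$ ranges over a compact set $\Sigma\subset\R^d$, the {\em parameterization space}. The goal is to steer the {\em profile} $\chi(t):\sigma\mapsto x(t,\sigma)$ close to a prescribed function. In this paper, we determine how large $d$ can be when every individual system carries a copy of one linear time-invariant controller.

\subsection{The obstruction in multi-dimensions}
For $d=1$, controllable ensembles are plentiful and there are good tests for them~\cite{HS,LZT,DS}. For $d\ge2$, necessary conditions and obstructions were studied in~\cite{SH,DS,DLJ}. Chen~\cite{Chen} proved that if $\Sigma$ has an interior point at which $A$ and $B$ are real-analytic, then the ensemble is not $\mathrm{L}^p$-controllable for any $2\le p\le\infty$. The model case in~\cite{Chen} is
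\begin{equation}\label{eq:disk}
\dot x(t,\sigma)=\sigma x(t,\sigma)+u(t),\qquad \sigma\in\C,\quad|\sigma|\le1,
\end{equation}
with $x$ and $u$ complex. Every profile reached from rest is holomorphic in $\sigma$.

\subsection{Problem for common feedback}
Chen's theorem shows that more states and more inputs do not help. Nonlinear ensembles can escape the obstruction~\cite{Chen19}, but it is not clear that linearity or time-invariance has to be given up. The usual linear remedy is feedback. Sch\"onlein and Wirth~\cite{SW} showed that feeding a bounded linear functional of the profile into the broadcast input never changes reachability. Static feedback applied to each individual can create reachability for one-parameter families~\cite{Sch,SW}. For $d\ge2$, however, a real-analytic static gain only produces another ensemble covered by Chen's theorem.

We therefore let each individual feed its own output through a linear time-invariant controller that may have memory. The controller is {\em common}: it does not depend on $\sigma$, so an individual need not know its parameter. Already for~\eqref{eq:disk}, this changes the answer.

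\begin{proposition}\label{prop:disk}
Let $h>0$ and $\gamma\in\R\setminus\{0\}$. The profiles that the system
\begin{equation}\label{eq:diskdelay}
\dot x(t,\sigma)=\sigma x(t,\sigma)+\gamma\,\overline{x(t-h,\sigma)}+u(t),\qquad|\sigma|\le1,
\end{equation}
reaches from rest, with free final time, are uniformly dense in the continuous functions on the closed disk.
\end{proposition}

How many parameters can be handled in this way, and how much memory does it take? To our knowledge, the question has not been raised before. We show that there are exactly two limits. One is set by the numbers of inputs and outputs. The other is arithmetic, and Chen's theorem is its simplest case.

\subsection{Main results}
Let $\F$ be $\R$ or $\C$. Let $A:\Sigma\to\F^{n\times n}$ and $B:\Sigma\to\F^{n\times m}$ be continuous, and let $C\in\F^{q\times n}$ be a constant matrix of rank $q\ge1$. A {\em common controller} is an $m\times q$ matrix $\kappa$ of $\F$-valued Radon measures on $[0,\infty)$. The closed-loop ensemble is
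\begin{equation}\label{eq:loop}
\dot x(t,\sigma)=A(\sigma)x(t,\sigma)+B(\sigma)\big(u(t)+(\kappa*y)(t,\sigma)\big),\qquad y=Cx.
\end{equation}
The convolution is in time, all signals vanish for $t<0$, and $u$ is locally integrable. The profile space $\mathrm{X}^p$ is $\mathrm{L}^p(\Sigma,\F^n)$ for $1\le p<\infty$ and $\mathrm{C}^0(\Sigma,\F^n)$ for $p=\infty$.

\begin{definition}
System~\eqref{eq:loop} is {\bf $\mathrm{L}^p$-reachable} if the profiles $\chi(T)$ obtained from $\chi(0)=0$, over all $T>0$ and all inputs, are dense in $\mathrm{X}^p$. It is {\bf $\mathrm{L}^p$-controllable in time $T$} if, for every $\chi(0)\in\mathrm{X}^p$, the profiles $\chi(T)$ are dense in $\mathrm{X}^p$.
\end{definition}

The notion used in~\cite{Chen}, with arbitrary initial profile and free final time, lies between these two. Only the profile of $x$ is steered; nothing is asked of the memory of the controller.

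We next describe controllers with finitely many kinds of memory. For $\lambda=(\alpha,h)\in[0,\infty)^2$, let $S_\lambda$ be convolution with $(t-h)_+^{\alpha-1}/\Gamma(\alpha)$ if $\alpha>0$, and with $\delta_h$ if $\alpha=0$. This is an integration of order $\alpha$ followed by a delay $h$. Its transfer function is $s^{-\alpha}e^{-hs}$, and $S_\lambda S_{\lambda'}=S_{\lambda+\lambda'}$. Given a finite set $\Lambda\subset[0,\infty)^2$, we say that $\kappa$ is {\em built from $\Lambda$} if
\begin{equation}\label{eq:built}
\dot\eta=\sum_{\lambda\in\Lambda\cup\{0\}}S_\lambda(F_\lambda\eta+F'_\lambda y),\quad\eta(0)=0,\qquad
\kappa*y=\sum_{\lambda\in\Lambda\cup\{0\}}S_\lambda(J_\lambda\eta+J'_\lambda y),
\end{equation}
for constant matrices $F_\lambda,F'_\lambda,J_\lambda,J'_\lambda$ over $\F$ and a vector $\eta$ of any finite dimension. Define
$$
r(\Lambda):=\dim_\Q\operatorname{span}_\Q\big(\{(1,0)\}\cup\Lambda\big),\qquad r_0(\Lambda):=r\big(\Lambda\cap\{h=0\}\big).
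$$
The main result is the following.

\begin{theorem}\label{thm:main}
Let $\Sigma\subset\R^d$, $d\ge2$, be compact with nonempty interior. Fix $n$, $m$, $C$, an exponent $1\le p\le\infty$, and a time $T>0$.
\begin{enumerate}
\item There exist a real-analytic pair $(A,B)$ and a common controller for which~\eqref{eq:loop} is $\mathrm{L}^p$-reachable if and only if
$$d\le m+q.$$
The same holds for $\mathrm{L}^p$-controllability in time $T$.
\item If the controller must be built from a given finite set $\Lambda$, then the necessary and sufficient condition becomes
$$d\le\min\{m+q,\ r(\Lambda)\}$$
for $\mathrm{L}^p$-reachability, and $d\le\min\{m+q,\ r_0(\Lambda)\}$ for $\mathrm{L}^p$-controllability in time $T$.
\end{enumerate}
\end{theorem}

The state dimension $n$ does not appear in the bounds. For pure delays $h_1,\ldots,h_L$, we have $r=1+\dim_\Q\operatorname{span}_\Q\{h_1,\ldots,h_L\}$ and $r_0=1$. Thus, no collection of commensurate delays can handle three parameters, whereas the two delays $1$ and $\sqrt2$ can if $m+q\ge3$. Delays never help in a fixed time. Integrators of irrational order can help in arbitrarily short time.

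The bounds are attained by generic ensembles, and the controller can be chosen before the ensemble is known. If $2\le d\le m+q$, write $d=m'+q'$ with $1\le m'\le m$ and $1\le q'\le q$. Consider the following controller, in which $\eta$ is a scalar:
\begin{equation}\label{eq:universal}
\dot\eta=-\eta+\gamma\sum_{i=1}^{q'}S_{\lambda_i}y_i,\qquad
\kappa*y=\big(\eta,\ S_{\lambda_{q'+1}}\eta,\ \ldots,\ S_{\lambda_{d-1}}\eta,\ 0,\ldots,0\big)^\top.
\end{equation}

\begin{theorem}\label{thm:generic}
Fix $n,m,C$ and $d=m'+q'$ as above. There is a nonzero polynomial $\mathcal P$ in the entries of $A$, $B$, and their first derivatives at a point $\sigma_0\in\R^d$, with the following property. If $(A,B)$ is real-analytic at $\sigma_0$ and $\mathcal P\ne0$ there, then there is an $\epsilon>0$ such that system~\eqref{eq:loop} with controller~\eqref{eq:universal} is $\mathrm{L}^p$-reachable, for all $1\le p\le\infty$, whenever
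\begin{enumerate}
\item $\Sigma$ is a compact subset of $\{|\sigma-\sigma_0|\le\epsilon\}$;
\item $\gamma\in\F\setminus\{0\}$, and $(1,0),\lambda_1,\ldots,\lambda_{d-1}$ are linearly independent over $\Q$.
\end{enumerate}
If, in addition, no $\lambda_i$ contains a delay, then the system is $\mathrm{L}^p$-controllable in every time $T>0$.
\end{theorem}

Theorem~\ref{thm:generic} is local in $\sigma$. So is the obstruction that it removes, since Chen's theorem applies on every ball, however small. The genericity hypothesis cannot be dropped; see the end of Section~\S\ref{sec:obstructions}.

\subsection{Organization of the paper}
In Section~\S\ref{sec:prelim}, we express both properties of~\eqref{eq:loop} through annihilating measures.

In Section~\S\ref{sec:obstructions}, we prove the upper bounds. When $d$ is too large, a dimension count yields a differential equation in $\sigma$ that all profiles reached from rest satisfy.

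In Section~\S\ref{sec:ridge}, we introduce {\em ridge families} and prove a local completeness theorem for them. This section uses no control theory.

In Section~\S\ref{sec:reduction}, we show that controller~\eqref{eq:universal} generates a ridge family that generically meets the hypothesis of the completeness theorem. We then prove the results stated above.

\subsection{Notations}
Let $\mu=(\mu_1,\ldots,\mu_n)$ be a row of finite complex Borel measures, and let $f$ be a matrix-valued function with $n$ rows. We write $\mu(f):=\int\rd\mu\,f$. The {\em $N$-jet} of a scalar function at a point is the vector of its derivatives $\partial^\omega$, $|\omega|\le N$, at that point; it has $\binom{N+d}{d}$ entries. For $z,w\in\C^d$, we set $z\cdot w:=\sum_jz_jw_j$, without conjugation. The first standard basis vector is $e_1$, matrix norms are operator norms, and $\N$ includes $0$. Finally,
$$G(\sigma,s):=(sI-A(\sigma))^{-1}B(\sigma).$$

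\section{Preliminary Results}\label{sec:prelim}
In this section, we give a duality criterion and then make it explicit, first for arbitrary controllers and next for controllers built from $\Lambda$.

\subsection{Annihilators}
Let $\mathbf 1$ be the unit step function. The function $\mathbf 1*\kappa$ is locally bounded. Integrating~\eqref{eq:loop} and iterating, we obtain
\begin{equation}\label{eq:voc}
\chi(T)=X(T)\chi(0)+\int_0^TY(T-t)u(t)\,\rd t,
\end{equation}
where
\begin{equation}\label{eq:neumann}
X:=\sum_{j\ge0}\big(A\mathbf 1+B(\mathbf 1*\kappa)C\big)^{*j}*\mathbf 1,\qquad Y:=XB.
\end{equation}
On $[0,T]\times\Sigma$, the $j$th term is continuous and bounded by $c^j/j!$ for some constant $c$. Hence, $X$ and $Y$ are continuous.

For $0<T\le\infty$, a row $\mu$ of measures on $\Sigma$ is a {\em $T$-annihilator} if $\mu(Y(t))=0$ for all $0\le t<T$.

\begin{lemma}\label{lem:dual}
If the only $T$-annihilator is zero, then, for every $1\le p\le\infty$, system~\eqref{eq:loop} is $\mathrm{L}^p$-controllable in time $T$ (if $T<\infty$) or $\mathrm{L}^p$-reachable (if $T=\infty$). If there is a nonzero $T$-annihilator with a bounded density, then the corresponding property fails for every $p$.
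\end{lemma}

\begin{proof}
As $u$ varies, the integrals in~\eqref{eq:voc} form a subspace of $\mathrm{C}^0(\Sigma,\F^n)$, and these subspaces increase with $T$. Controllability in time $T$ means that the subspace is dense in $\mathrm X^p$; reachability means that their union is. A row $\mu$ vanishes on the subspace (or on the union) exactly when it is a $T$-annihilator. If $\F=\R$, then the real and imaginary parts of an annihilator are annihilators.

For $p=\infty$, the first claim now follows from the Hahn--Banach and Riesz theorems. It extends to $p<\infty$ because $\mathrm{C}^0$ embeds continuously and densely in $\mathrm{L}^p$. For the second claim, a nonzero bounded density defines a nonzero continuous functional on every $\mathrm{X}^p$.
\end{proof}

\subsection{Comparison with constant gains}
Let $s_0:=\max_\Sigma(\|A\|+\|B\|\|C\|)$.

\begin{lemma}\label{lem:gains}
Suppose that $\mu\big((sI-A-BKC)^{-1}B\big)=0$ for all $|s|>s_0$ and all $K\in\C^{m\times q}$ with $\|K\|<1$. Then $\mu$ is an $\infty$-annihilator for every common controller.
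\end{lemma}

\begin{proof}
Expanding in $1/s$ gives $\mu((A+BKC)^jB)=0$ for all $j$. So $\mu$ annihilates every coefficient of $(A+BKC)^jB$, viewed as a polynomial in the entries of $K$. Scalar convolutions commute and $\kappa$ does not depend on $\sigma$. Hence, for each $t$, the $j$th term of $Y(t)$ in~\eqref{eq:neumann} is a linear combination of those coefficients, with weights independent of $\sigma$.
\end{proof}

\subsection{A generating function}
We now treat the memory elements as separate variables, as is customary in the algebraic theory of delay systems~\cite{Kamen}. Let $\kappa$ be built from $\Lambda$, and list $\Lambda\cup\{0\}$ as $\lambda_0=0,\lambda_1,\ldots,\lambda_L$. The joint state $\mathbf x=(x,\eta)$, of dimension $\hat n$, satisfies an equation of the form
$$\dot{\mathbf x}=\sum_{i=0}^L\mathbf A_i(\sigma)S_{\lambda_i}\mathbf x+\mathbf B(\sigma)u.$$
For small $w\in\C^{L+1}$, define
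\begin{equation}\label{eq:M}
M(\sigma,w):=[I_n,\,0]\Big(I-\sum_{i=0}^Lw_i\mathbf A_i(\sigma)\Big)^{-1}\mathbf B(\sigma)=\sum_{\beta\in\N^{L+1}}M_\beta(\sigma)w^\beta.
\end{equation}
Set $\nu_i:=(1,0)+\lambda_i$ and $\nu(\beta):=\sum_i\beta_i\nu_i$. Let $\mathcal N$ be the set of all $\nu(\beta)$, and write its elements as $\nu=(\nu',\nu'')$. Since $|\beta|\le\nu'(\beta)$, the following sums are finite:
$$\hat M_\nu:=\sum_{\beta:\,\nu(\beta)=\nu}M_\beta.$$

\begin{lemma}\label{lem:coeff}
A row $\mu$ is a $T$-annihilator if and only if $\mu(\hat M_\nu)=0$ for all $\nu\in\mathcal N$ with $\nu''<T$.
\end{lemma}

\begin{proof}
Iterating the integrated equation for $\mathbf x$ and using $S_\lambda S_{\lambda'}=S_{\lambda+\lambda'}$, we obtain
$$Y(t)=\sum_{\nu\in\mathcal N}\hat M_\nu\,\frac{(t-\nu'')_+^{\nu'}}{\Gamma(\nu'+1)},$$
where the term $\nu=0$ is $B$. For some constant $c$, we have $\sum_{|\beta|=j}\|M_\beta\|\le c^{j+1}$, and $j\le\nu'(\beta)\le cj$ when $|\beta|=j$. So the series converges absolutely and uniformly for bounded $t$. This proves the ``if'' part.

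Conversely, suppose that $\mu(\hat M_\nu)\ne0$ for some $\nu$ with $\nu''<T$. Each of $\nu'$ and $\nu''$ takes finitely many values in a bounded interval. Choose such a $\nu$ with $\nu''$ least, and then with $\nu'$ least. As $t\downarrow\nu''$, dominated convergence gives
$$(t-\nu'')^{-\nu'}\mu(Y(t))\to\mu(\hat M_\nu)/\Gamma(\nu'+1)\ne0.$$
Thus, $\mu$ is not a $T$-annihilator.
\end{proof}

\section{Two Obstructions}\label{sec:obstructions}
In this section, we prove the necessity statements of Theorem~\ref{thm:main}. They require only smoothness on an open set.

\begin{theorem}\label{thm:obstruction}
Let $A$ and $B$ be $\mathrm{C}^\infty$ on a nonempty open set $U\subset\R^d$ contained in $\Sigma$. There is a nonzero $T$-annihilator with a smooth density, compactly supported in $U$, in each of the following cases:
\begin{enumerate}
\item $\kappa$ is built from $\Lambda$, $d>r(\Lambda)$, and $T=\infty$;
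\item $\kappa$ is built from $\Lambda$, $d>r_0(\Lambda)$, and $T<\infty$;
\item $\kappa$ is any common controller, $d>m+q$, and $T=\infty$.
\end{enumerate}
In the third case, one annihilator serves for all common controllers.
\end{theorem}

The first case, with $\Lambda=\varnothing$ and $\kappa=0$, contains the theorem of~\cite{Chen}. Our method is to find a differential equation by showing that there are more derivatives than available dimensions. This device is classical; see, e.g., Lipshitz~\cite{Lip}.

\subsection{From jets to annihilators}
\begin{lemma}\label{lem:jets}
Let $\mathcal F\subset\mathrm{C}^\infty(U,\C)$ and $N\ge0$. Suppose that at every point of $U$, the $N$-jets of the members of $\mathcal F$ span a space of dimension less than $\binom{N+d}{d}$. Then there is a nonzero $g\in\mathrm{C}_c^\infty(U)$ with $\int gf\,\rd\sigma=0$ for all $f\in\mathcal F$.
\end{lemma}

\begin{proof}
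Choose a point $\sigma_*$ at which the dimension is largest, and finitely many members of $\mathcal F$ whose jets form a basis of the span there. Near $\sigma_*$, these jets remain independent. By maximality, they still span the jets of all members of $\mathcal F$. Hence, on a ball $U'$ about $\sigma_*$, there is a smooth nonvanishing vector $(c_\omega(\sigma))_{|\omega|\le N}$ such that $\mathcal D:=\sum c_\omega\partial^\omega$ annihilates $\mathcal F$. Since $\mathcal D\ne0$, its formal transpose satisfies $\mathcal D^{\mathrm t}\varphi\ne0$ for some $\varphi\in\mathrm{C}_c^\infty(U')$. Take $g:=\mathcal D^{\mathrm t}\varphi$.
\end{proof}

In each case below, the annihilator will be $(g,0,\ldots,0)\,\rd\sigma$.

\subsection{The arithmetic obstruction}
\begin{proof}[Proof of Theorem~\ref{thm:obstruction}, cases 1 and 2]
Let $\mathcal F$ consist of the entries of all $\hat M_\nu$ with $\nu''<T$. By Lemma~\ref{lem:coeff}, it suffices to verify the hypothesis of Lemma~\ref{lem:jets}.

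Let $D:=\det(I-\sum w_i\mathbf A_i)$. By Cramer's rule and the quotient rule,
$$\partial_\sigma^\omega M=P_\omega/D^{N+1}\qquad\mbox{for }|\omega|\le N,$$
where $P_\omega$ is an $n\times m$ matrix of polynomials in $w$ of degree at most $\hat n(N+1)$. Consider the ring of formal series $\sum_{\nu\in\mathcal N}c_\nu Z^\nu$, with $Z^\nu Z^{\tilde\nu}=Z^{\nu+\tilde\nu}$, modulo the ideal of series supported in $\{\nu''\ge T\}$. The substitution $w^\beta\mapsto Z^{\nu(\beta)}$ is a homomorphism $\pi$ from $\C[[w]]$ to this ring.

Fix $\sigma\in U$, and suppose that numbers $c_\omega$, $|\omega|\le N$, satisfy
\begin{equation}\label{eq:linear}
\sum_\omega c_\omega\,\pi\big(P_\omega(\sigma,\cdot)\big)=0.
\end{equation}
Since $D(\sigma,0)=1$, we may multiply by $\pi(D^{-N-1})$. This gives $\sum_\omega c_\omega\partial^\omega\hat M_\nu(\sigma)=0$ whenever $\nu''<T$. It thus suffices to find a nonzero solution of~\eqref{eq:linear}.

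The number of scalar equations in~\eqref{eq:linear} is at most
$$nm\cdot\#\{\nu(\beta)\mid|\beta|\le\hat n(N+1),\ \nu''(\beta)<T\}.$$
The vectors $\nu_i$ generate a free abelian group of rank $r(\Lambda)$, so this number is $O(N^{r(\Lambda)})$. If $T<\infty$, then $\beta_i<T/h_i$ for each $\lambda_i=(\alpha_i,h_i)$ with $h_i>0$, and the number is $O(N^{r_0(\Lambda)})$. These bounds do not depend on $\sigma$. There are at least $N^d/d!$ unknowns, so a nonzero solution exists once $N$ is large.
\end{proof}

This proof also allows the matrices in~\eqref{eq:built} to depend smoothly on $\sigma$. The next one uses the fact that the controller is common.

\subsection{The input--output obstruction}
A constant gain has $mq$ entries, so a direct count over $(s,K)$ would give only $d\le mq+1$. The better bound comes from the structure of the return determinant.

\begin{proof}[Proof of Theorem~\ref{thm:obstruction}, case 3]
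Let $H:=CG$, and let $\mathcal F$ consist of the entries of
$$(sI-A-BKC)^{-1}B=G(I-KH)^{-1},\qquad|s|>s_0,\quad\|K\|<1.$$
Note that $\|KH\|<1$ in this range. By Lemmas~\ref{lem:gains} and~\ref{lem:jets}, it suffices to show that the $N$-jets of $\mathcal F$ at any $\sigma_*\in U$ span a space of dimension $O(N^{m+q})$, with a constant depending only on $n,m,q$.

{\em Dependence on $K$.} Put
$$\Delta(\sigma,s):=H(\sigma,s)-H(\sigma_*,s),\qquad Q:=I-KH(\sigma_*,s),\qquad K':=Q^{-1}K.$$
The matrices $Q$ and $K'$ do not depend on $\sigma$, and $I-KH=Q(I-K'\Delta)$. Therefore,
$$G(I-KH)^{-1}=\frac{G\operatorname{adj}(I-K'\Delta)\,Q^{-1}}{\det(I-K'\Delta)}.$$
Let $\Sym^j$ denote the $j$th symmetric power of a linear map. MacMahon's master theorem, which can be checked on eigenvalues, gives for $\sigma$ near $\sigma_*$
$$\frac1{\det(I-K'\Delta)}=\sum_{j\ge0}\tr\Sym^j(K'\Delta)=\sum_{j\ge0}\tr\big(\Sym^jK'\,\Sym^j\Delta\big).$$
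Since $\Delta(\sigma_*,s)=0$, the terms with $j>N$ do not contribute to the $N$-jet. Thus, the $N$-jet of each member of $\mathcal F$ is a linear combination of the $N$-jets of the products
$$\varphi(\cdot,s)=(\mbox{entry of }G)\,(\mbox{monomial of degree }<m\mbox{ in }\Delta)\,(\mbox{entry of }\Sym^j\Delta),$$
with $j\le N$. The matrix $\Sym^j\Delta$ has $\binom{j+q-1}{q-1}\binom{j+m-1}{m-1}$ entries. So there are $O(N^{m+q-1})$ such products.

{\em Dependence on $s$.} Let $\psi(s):=\det(sI-A(\sigma_*))$, and let $V_l$ be the space of functions $P(s)/\psi(s)^l$ with $P$ a polynomial of degree at most $nl$. Then $V_l\subset V_{l+1}$ and $V_lV_{l'}\subset V_{l+l'}$. The entries of $(sI-A(\sigma_*))^{-1}$ lie in $V_1$, so those of $\partial^\omega G(\sigma_*,\cdot)$ lie in $V_{|\omega|+1}$. Because $\Delta(\sigma_*,\cdot)=0$, the entries of $\partial^\omega\Delta(\sigma_*,\cdot)$ lie in $V_{2|\omega|}$ for every $\omega$. By the Leibniz rule,
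$$\partial^\omega\varphi(\sigma_*,\cdot)\in V_{2N+1}\qquad\mbox{for }|\omega|\le N.$$
Hence, as $s$ varies, the $N$-jets of one product $\varphi(\cdot,s)$ span a space of dimension at most $\dim V_{2N+1}=n(2N+1)+1$. Multiplying the two counts gives $O(N^{m+q})$.
\end{proof}

Special ensembles can be obstructed below these bounds. For the oscillators $\ddot x_1+\sigma_1\dot x_1+\sigma_2x_1=u$, with state $(x_1,\dot x_1)$ and $C=I$, we have
$$f:=(sI-A-BK)^{-1}B=\frac{(1,s)^\top}{s^2+(\sigma_1-K_2)s+\sigma_2-K_1}.$$
Thus, $\partial_1f_1=\partial_2f_2$. By Lemma~\ref{lem:gains}, $(\partial_1\varphi,-\partial_2\varphi)\,\rd\sigma$ is an $\infty$-annihilator for every $\varphi\in\mathrm C_c^\infty(U)$ and every common controller.

\section{Ridge Families}\label{sec:ridge}
In this section, we prove the approximation theorem behind the positive results.

\begin{definition}\label{def:ridge}
Let $\mathcal U\subset\C^d$ be an open ball about $0$, and let $\Theta\subset\C^d$ be open. A {\bf ridge family} is a pair of holomorphic maps $a:\mathcal U\times\Theta\to\C^n$ and $\Phi:\mathcal U\times\Theta\to\C$. Let $\Xi(\theta):=\nabla_z\Phi(0,\theta)$. The family is {\bf nondegenerate} if there are $\theta_1,\ldots,\theta_n\in\Theta$ such that
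\begin{enumerate}
\item $\Xi(\theta_1)=\cdots=\Xi(\theta_n)\ne0$;
\item the derivative of $\Xi$ is invertible at every $\theta_i$;
\item $a(0,\theta_1),\ldots,a(0,\theta_n)$ form a basis of $\C^n$.
\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:ridge}
For every nondegenerate ridge family, there is an $\epsilon>0$ with the following property. Let $\mu$ be a row of measures supported in $\{z\in\C^d\mid|z|\le\epsilon\}$ such that
\begin{equation}\label{eq:ridge}
\mu\big(a(\cdot,\theta)\,\Phi(\cdot,\theta)^j\big)=0\qquad\mbox{for all }\theta\in\Theta\mbox{ and }j\ge0.
\end{equation}
Then $\mu(P)=0$ for every holomorphic polynomial map $P:\C^d\to\C^n$. In particular, if $\mu$ is supported in $\R^d$, then $\mu=0$.
\end{theorem}

For real $\Phi$, condition~\eqref{eq:ridge} says that a weighted Radon transform of $\mu$ over the level sets of $\Phi$ vanishes. Uniqueness theorems for real-analytic transforms of this kind go back to Boman and Quinto~\cite{BQ}; see~\cite{HZ,MST} and, for matrix weights,~\cite{CJR}. In our application, the points $\theta_i$ need not be real even when the ensemble is, so the phases are complex. We give a direct proof.

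{\em Outline of proof:} We place a small complex ball around the support of $\mu$. For points in a cap of the ball, we approximate the Bergman kernel by a kernel that $\mu$ annihilates. Such comparisons of reproducing kernels are in the spirit of Kerzman and Stein~\cite{KS}. This gives an integral equation for a density that represents $\mu$ on the ball. We then slide the ball, as in the proof of Holmgren's theorem, so that the support of $\mu$ leaves it through the cap. The equation stays solvable throughout, and $\mu$ ends up represented on a ball disjoint from its support.

\subsection{An approximate Bergman kernel}
Let $\Ball$ be the open unit ball of $\C^d$, let $\rd V$ be its normalized volume measure, and let $\K(w,\zeta):=(1-w\cdot\bar\zeta)^{-d-1}$. We use two standard facts (\cite{FR} and \cite[Theorems 2.2 and 2.10]{Zhu}):
\begin{enumerate}
\item[(B1)] $\varphi(w)=\int_\Ball\K(w,\zeta)\varphi(\zeta)\,\rd V(\zeta)$ for every bounded holomorphic $\varphi$ on $\Ball$ and $w\in\Ball$.
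\item[(B2)] The integral operator with kernel $|\K|$ is bounded on $\mathrm{L}^2(\Ball)$.
\end{enumerate}

The assertion about polynomials in Theorem~\ref{thm:ridge} is invariant under complex-linear changes of $z$, up to a change of $\epsilon$. So we assume that $\Xi(\theta_i)=e_1$. By the implicit function theorem, there are holomorphic maps $\vartheta_i=\vartheta_i(z',\xi)\in\Theta$, defined near $(0,e_1)$, with
$$\vartheta_i(0,e_1)=\theta_i,\qquad\nabla_z\Phi(z',\vartheta_i(z',\xi))=\xi.$$
Let $a_i^*=a_i^*(z',\xi)$ be the rows dual to the basis $a(z',\vartheta_i)$, $i=1,\ldots,n$. Define
\begin{align*}
\Pi_i(z,z',\xi)&:=a(z,\vartheta_i)\,a_i^*\in\C^{n\times n},\\
Q_i(z,z',\xi)&:=\Phi(z,\vartheta_i)-\Phi(z',\vartheta_i)-\xi\cdot(z-z').
\end{align*}
There are $\rho\in(0,1)$ and $c_1>0$ such that these maps are holomorphic near the set where $|z|,|z'|,|\xi-e_1|\le\rho$, and satisfy there
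\begin{equation}\label{eq:taylor}
\|\Pi_i\|\le c_1,\qquad\Big\|\sum_i\Pi_i-I\Big\|\le c_1|z-z'|,\qquad|Q_i|\le c_1|z-z'|^2.
\end{equation}

Put $\delta:=\rho^2/8$, and define the cap $\mathcal C$ and a connected open set $\Omega$ of translations by
$$\mathcal C:=\{\zeta\in\Ball\mid\re\zeta_1>1-4\delta\},\qquad\Omega:=\{\tau\in\C\mid\operatorname{dist}(\tau,[0,1+2\delta])<\delta/2\}.$$
For $0<R\le\rho/3$ and $\tau\in\Omega$, let $\phi_\tau(w):=R(w-\tau e_1)$. Then $|\phi_\tau|\le\rho$ on $\overline\Ball$, and $|\bar\zeta-e_1|<\rho$ on $\mathcal C$. For $w\in\overline\Ball$ and $\zeta\in\mathcal C$, set
\begin{equation}\label{eq:Ktau}
\K_\tau(w,\zeta):=\sum_{i=1}^n\Pi_i\,\big(1-w\cdot\bar\zeta-R^{-1}Q_i\big)^{-d-1},
\end{equation}
where $\Pi_i$ and $Q_i$ are evaluated at $(\phi_\tau(w),\phi_\tau(\zeta),\bar\zeta)$.

\begin{lemma}\label{lem:kernel}
Suppose that $4c_1R\le1$. Then $\K_\tau(w,\zeta)$ is well defined and holomorphic in $(\tau,w)$, and the following hold:
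\begin{enumerate}
\item $\|\K_\tau(w,\zeta)-\K(w,\zeta)I\|\le c_2R\,|\K(w,\zeta)|$, with $c_2$ independent of $R,\tau,w,\zeta$.
\item If $\mu$ satisfies~\eqref{eq:ridge} and is supported in $\phi_\tau(\Ball)$, then $\mu\big(\K_\tau(\phi_\tau^{-1}(\cdot),\zeta)\big)=0$ for all $\zeta\in\mathcal C$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $|w|\le1$ and $|\zeta|<1$, we have $|w-\zeta|^2<2\re(1-w\cdot\bar\zeta)$. By~\eqref{eq:taylor},
$$|R^{-1}Q_i|\le c_1R|w-\zeta|^2\le2c_1R\,\re(1-w\cdot\bar\zeta).$$
So each expression in parentheses in~\eqref{eq:Ktau} has positive real part, and its ratio to $1-w\cdot\bar\zeta$ is within $2c_1R\le1/2$ of $1$. Also, $\|\sum_i\Pi_i-I\|\le2c_1R$. This gives holomorphy and item~1.

For item 2, put $z=\phi_\tau(w)$. By the definition of $Q_i$,
$$1-w\cdot\bar\zeta-R^{-1}Q_i=1-|\zeta|^2-R^{-1}\big(\Phi(z,\vartheta_i)-\Phi(\phi_\tau(\zeta),\vartheta_i)\big),$$
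and $\vartheta_i$ does not depend on $z$. Hence, the $i$th term of~\eqref{eq:Ktau} has the form $a(z,\vartheta_i)\,\psi_i(\Phi(z,\vartheta_i))\,a_i^*$. Here, $\psi_i$ is holomorphic on an open half-plane containing the compact set $\Phi(\phi_\tau(\overline\Ball),\vartheta_i)$. On that set, $\psi_i$ is a uniform limit of polynomials, so~\eqref{eq:ridge} applies.
\end{proof}

On row-valued functions $f\in\mathrm{L}^2(\Ball,\C^{1\times n})$, define
$$(\mathcal E_\tau f)(\zeta):=\int_\Ball f(w)\big(\K(w,\zeta)I-\K_\tau(w,\zeta)\big)\rd V(w)\quad\mbox{for }\zeta\in\mathcal C,$$
and $(\mathcal E_\tau f)(\zeta):=0$ for $\zeta\notin\mathcal C$. By Lemma~\ref{lem:kernel} and (B2), we can fix $R$ so small that $\|\mathcal E_\tau\|\le1/2$ for all $\tau\in\Omega$. The same kernel bound, with dominated convergence and Morera's theorem, shows that $\tau\mapsto\mathcal E_\tau$ is weakly holomorphic, hence holomorphic. So $(I-\mathcal E_\tau)^{-1}$ is holomorphic on $\Omega$.

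\subsection{Proof of Theorem~\ref{thm:ridge}}
Let $\epsilon:=\delta R$, and let $\mu$ be as in the theorem. Consider the row vector
\begin{equation}\label{eq:ftau}
f_\tau(\zeta):=\int\K(R^{-1}z+\tau e_1,\zeta)\,\rd\mu(z).
\end{equation}

{\em Step 1: small $\tau$.} Let $|\tau|<\delta/2$. Then $\phi_\tau^{-1}(z)=R^{-1}z+\tau e_1$ stays in a compact subset of $\Ball$ for $|z|\le\epsilon$, so $f_\tau$ is bounded on $\Ball$. By (B1) and Fubini's theorem,
\begin{equation}\label{eq:represent}
\int_\Ball f_\tau\,\varphi\,\rd V=\mu(\varphi\circ\phi_\tau^{-1})
\end{equation}
for every bounded holomorphic matrix function $\varphi$ on $\Ball$ with $n$ rows. Take $\varphi=\K(\cdot,\zeta)I-\K_\tau(\cdot,\zeta)$ with $\zeta\in\mathcal C$. By item~2 of Lemma~\ref{lem:kernel}, we get $\mathcal E_\tau f_\tau=f_\tau$ on $\mathcal C$. Therefore,
\begin{equation}\label{eq:fredholm}
(I-\mathcal E_\tau)f_\tau=g_\tau,
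\end{equation}
where $g_\tau$ equals~\eqref{eq:ftau} on $\Ball\setminus\mathcal C$ and is zero on $\mathcal C$.

{\em Step 2: continuation.} For $\tau\in\Omega$, $|z|\le\epsilon$, and $\zeta\in\Ball\setminus\mathcal C$,
$$\re\big(1-(R^{-1}z+\tau e_1)\cdot\bar\zeta\big)\ge1-\delta-\frac\delta2-(1+2\delta)(1-4\delta)\ge\frac\delta2.$$
Thus, $g_\tau$ is defined for all $\tau\in\Omega$, and is holomorphic in $\tau$ with values in $\mathrm{L}^2$. So is $\tilde f_\tau:=(I-\mathcal E_\tau)^{-1}g_\tau$. For a polynomial map $P$, equations~\eqref{eq:represent} and~\eqref{eq:fredholm} give
\begin{equation}\label{eq:moved}
\mu(P)=\int_\Ball\tilde f_\tau\,(P\circ\phi_\tau)\,\rd V
\end{equation}
for small $\tau$. By the identity theorem, \eqref{eq:moved} holds for all $\tau\in\Omega$.

{\em Step 3: separation.} Take $\tau=1+2\delta$. On the support of $\mu$, the coordinate $z_1$ lies in the disk $|z_1|\le\delta R$. On $\phi_\tau(\overline\Ball)$, it lies in the disk $|z_1+(1+2\delta)R|\le R$. These closed disks are disjoint. By Runge's theorem, there are polynomials $p_l(z_1)$ that tend uniformly to $1$ on the first disk and to $0$ on the second. Apply~\eqref{eq:moved} to $p_lP$ and let $l\to\infty$. We obtain $\mu(P)=0$.

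If $\mu$ is supported in $\R^d$ in the original coordinates, then $\mu=0$ by the Weierstrass approximation theorem. \qed

\section{Reduction to Ridge Families}\label{sec:reduction}
In this section, we prove the results of Section~\S1. We take $\sigma_0=0$ and extend $A$ and $B$ holomorphically to a neighborhood of $0$ in $\C^d$, where $d=m'+q'$.

\subsection{The ridge family of the closed loop}
To a point $\theta=(s,k_1,\ldots,k_{q'},v_2,\ldots,v_{m'})\in\C^d$, we associate
$$k:=(k_1,\ldots,k_{q'},0,\ldots,0)\in\C^{1\times q},\qquad v:=(1,v_2,\ldots,v_{m'},0,\ldots,0)^\top\in\C^m.$$
When $s$ is not an eigenvalue of $A(z)$, define
\begin{equation}\label{eq:family}
a(z,\theta):=G(z,s)v,\qquad\Phi(z,\theta):=kC\,G(z,s)v.
\end{equation}

\begin{lemma}\label{lem:toridge}
Let $\gamma$ and $\lambda_i$ be as in Theorem~\ref{thm:generic}. Let $\mu$ be a $T$-annihilator for controller~\eqref{eq:universal}, where either $T=\infty$ or no $\lambda_i$ contains a delay. Let $\mathcal O\subset\C$ be a connected open set with bounded complement, containing no eigenvalue of $A(\sigma)$ for $\sigma\in\Sigma$. Then~\eqref{eq:ridge} holds for the family~\eqref{eq:family}, with $\Theta=\mathcal O\times\C^{d-1}$.
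\end{lemma}

\begin{proof}
The vectors $\nu_0,\ldots,\nu_{d-1}$ are independent over $\Q$, so $\beta\mapsto\nu(\beta)$ is injective. Moreover, $\nu''(\beta)<T$ for all $\beta$. By Lemma~\ref{lem:coeff}, $\mu(M(\cdot,w))=0$ for all small $w$.

Put $w_0=1/s$ and $w_i=E_i/s$, with $|s|$ large and $|E_i|<1$. Let
$$k=\frac{\gamma}{s+1}(E_1,\ldots,E_{q'},0,\ldots,0),\qquad v=(1,E_{q'+1},\ldots,E_{d-1},0,\ldots,0)^\top.$$
Then
$$s\Big(I-\sum_iw_i\mathbf A_i\Big)=\begin{bmatrix}sI-A&-Bv\\-(s+1)kC&s+1\end{bmatrix}.$$
Taking the Schur complement, we find
$$Mv=s\,(sI-A-BvkC)^{-1}Bv=\frac{s\,a}{1-\Phi}.$$
Since $\Phi$ is linear in $k$, we can scale $k$ and expand to obtain $\mu(a\Phi^j)=0$ for every $j$. This holds on a nonempty open subset of the connected set $\Theta$. The left-hand side is holomorphic in $\theta\in\Theta$, so it vanishes on all of $\Theta$.
\end{proof}

\subsection{Generic nondegeneracy}
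Write $A^0:=A(0)$ and $A^j:=\partial_jA(0)$ for $1\le j\le d$, and likewise for $B$. Let
$$\ell(\theta):=kC(sI-A^0)^{-1},\qquad b(\theta):=\begin{bmatrix}a(0,\theta)\\v\end{bmatrix},\qquad W(\theta):=b(\theta)\ell(\theta)\in\C^{(n+m)\times n}.$$
Differentiating~\eqref{eq:family} in $z$ gives
\begin{equation}\label{eq:Xi}
\Xi_j(\theta)=\ell(\theta)\,[A^j,B^j]\,b(\theta)=\tr\big([A^j,B^j]\,W(\theta)\big).
\end{equation}
Thus, the three conditions in Definition~\ref{def:ridge} involve only the tuple $(A^j,B^j)_{j=0}^d$. We call the tuple {\em nondegenerate} if they hold at some points $\theta_1,\ldots,\theta_n$ whose first coordinates $s_1,\ldots,s_n$ are not eigenvalues of $A^0$.

\begin{proposition}\label{prop:generic}
There is a nonzero polynomial $\mathcal P$ on the space of complex tuples $(A^j,B^j)_{j=0}^d$ such that every tuple with $\mathcal P\ne0$ is nondegenerate.
\end{proposition}

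\begin{proof}
After denominators are cleared, the conditions become polynomial equations and inequations in the tuple and the $\theta_i$. By Chevalley's theorem, the nondegenerate tuples form a constructible set. This set is open in the Euclidean topology. Indeed, after a small change of the tuple, the implicit function theorem lets us move each $\theta_i$ so that $\Xi(\theta_i)$ keeps its value, and the other conditions are open. A constructible set with nonempty interior contains a nonempty Zariski-open set. It therefore suffices to exhibit one nondegenerate tuple.

{\em Choice of $A^0$, $B^0$, and $\theta_i$.} Choose a basis of $\C^n$ in which the first row of $C$ is $(1,\ldots,1)$. In this basis, let $A^0=\operatorname{diag}(1,\ldots,n)$, and let all entries of $B^0$ be $1$. Let $\theta_i$ be given by $s=-i$, $k=e_1^\top$, and $v=e_1$, for $i=1,\ldots,n$. Cauchy matrices are invertible, so the columns $a(0,\theta_i)$ form a basis, as do the rows $\ell_i:=\ell(\theta_i)$. In particular, the columns $b_i:=b(\theta_i)$ are independent.

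Let $W_i:=b_i\ell_i$, let $\mathcal T_i$ be the image of the derivative of $W$ at $\theta_i$, and let $\mathcal S:=\{\sum_lc_lW_l\mid\sum_lc_l=0\}$. We claim that $\dim\mathcal T_i=d$ and $\mathcal T_i\cap\mathcal S=\{0\}$.

Denote directional derivatives at $\theta_i$ by dots, and suppose that $\dot b\,\ell_i+b_i\dot\ell=0$. Then $\dot b=cb_i$ and $\dot\ell=-c\ell_i$ for a scalar $c$. The first entry of $v$ is constantly $1$, so $c=0$. Now $\dot b=0$ gives $\dot v=0$ and $\dot s\,(s_iI-A^0)^{-1}a(0,\theta_i)=0$, whence $\dot s=0$. Then $\dot\ell=0$ gives $\dot kC=0$, whence $\dot k=0$. Thus, $\dim\mathcal T_i=d$.

Next, suppose that $\sum_lc_lW_l=\dot b\,\ell_i+b_i\dot\ell$ with $\sum_lc_l=0$. For $j\ne i$, choose a row $f$ and a column $g$ with $fb_l=\ell_lg=\delta_{jl}$ for all $l$. Multiplying by $f$ on the left and by $g$ on the right gives $c_j=0$. Then $c_i=0$ as well. This proves the claim.

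{\em Choice of the derivatives.} By the claim, each $\mathcal T_i$ has a $d$-dimensional image in $\C^{(n+m)\times n}/\mathcal S$. A generic linear map from this quotient to $\C^d$ is injective on all $n$ images. So there is a linear map $\mathcal L:\C^{(n+m)\times n}\to\C^d$ that vanishes on $\mathcal S$ and is injective on every $\mathcal T_i$. By~\eqref{eq:Xi}, we can choose $A^j$ and $B^j$, $j\ge1$, so that $\Xi=\mathcal L\circ W$.

The values $\Xi(\theta_i)$ then coincide, and the derivative of $\Xi$ is invertible at each $\theta_i$. Finally, $W$ is linear in $k$, so $W_1\in\mathcal T_1$. Hence, $\Xi(\theta_1)=\mathcal L(W_1)\ne0$.
\end{proof}

\subsection{Proofs of the main results}
\begin{proof}[Proof of Theorem~\ref{thm:generic}]
Let $\mathcal P$ be as in Proposition~\ref{prop:generic}, and let $\theta_1,\ldots,\theta_n$ witness nondegeneracy. Surround the distinct eigenvalues of $A(0)$ by disjoint closed disks that avoid $s_1,\ldots,s_n$, and let $\mathcal O$ be the complement of the disks. For $z$ in a small complex ball $\mathcal U$, no eigenvalue of $A(z)$ lies in $\mathcal O$. So~\eqref{eq:family} is a nondegenerate ridge family on $\mathcal U\times(\mathcal O\times\C^{d-1})$.

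Let $\epsilon$ be given by Theorem~\ref{thm:ridge}. It does not depend on $\gamma$ or on the $\lambda_i$. If $\Sigma\subset\{|\sigma|\le\epsilon\}$, then Lemma~\ref{lem:toridge} and Theorem~\ref{thm:ridge} show that every $\infty$-annihilator is zero. If there are no delays, the same holds for every $T$-annihilator, $T>0$. Lemma~\ref{lem:dual} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Controllability in time $T$ implies reachability. So all necessity statements follow from Theorem~\ref{thm:obstruction} and Lemma~\ref{lem:dual}.

For sufficiency, write $d=m'+q'$ as before. A nonzero complex polynomial cannot vanish at all real points, so there is a real tuple with $\mathcal P\ne0$. Let $(A,B)$ be the pair that is affine in $\sigma$ and has this tuple at $0$. Theorem~\ref{thm:generic} applies over $c\Sigma$ for small $c>0$. Hence, its conclusions hold for the pair $(A(c\sigma),B(c\sigma))$ over $\Sigma$.

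It remains to choose the $\lambda_i$. For item 1, take $\lambda_i=(\alpha_i,0)$ with $1,\alpha_1,\ldots,\alpha_{d-1}$ positive and independent over $\Q$. For item 2, if $d\le r(\Lambda)$, then $\Lambda$ contains $d-1$ elements that, together with $(1,0)$, are independent over $\Q$. If $d\le r_0(\Lambda)$, these elements can be chosen without delays.
\end{proof}

The opening example is global, so it needs a separate argument.

\begin{proof}[Proof of Proposition~\ref{prop:disk}]
In real and imaginary parts, \eqref{eq:diskdelay} has the form~\eqref{eq:loop} with $\F=\R$ and $n=m=q=2$. The controller is built from $\{(0,h)\}$ and has no state $\eta$. Since $(1,0)$ and $(1,h)$ are independent, Lemma~\ref{lem:coeff} shows that an $\infty$-annihilator $\mu$ annihilates $M(\cdot,w)$ for all small $w$.

Use the coordinates $(x,\bar x)$ and $(u,\bar u)$ on the complexified state and input spaces, and write $\mu=(\mu_1,\mu_2)$ accordingly. For large real $s$, $w_0=1/s$, and $\gamma w_1=E/s$, we have
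$$M=\frac{s}{|s-\sigma|^2-E^2}\begin{bmatrix}s-\bar\sigma&E\\E&s-\sigma\end{bmatrix}.$$
Expanding both columns in $E$ shows that $\mu_1$ and $\bar\sigma\mu_1$ annihilate $|s-\sigma|^{-2j}$ for all $j\ge1$. By the Weierstrass theorem, they annihilate every continuous function of $|s-\sigma|^2$. In particular, they annihilate all powers of $\sigma\bar\sigma-s(\sigma+\bar\sigma)$. Comparing powers of $s$, they annihilate all polynomials in $\sigma\bar\sigma$ and $\sigma+\bar\sigma$. Every polynomial in $\sigma$ and $\bar\sigma$ can be written as $P_1+\bar\sigma P_2$, with $P_1$ and $P_2$ of this kind. Hence, $\mu_1=0$. Exchanging the roles of $\sigma$ and $\bar\sigma$ gives $\mu_2=0$, and Lemma~\ref{lem:dual} applies.
\end{proof}

\section{Conclusions}
The one-parameter limit for real-analytic linear ensembles can be passed without giving up linearity or time-invariance. A common feedback with memory raises the limit to exactly $m+q$. For a controller built from $\Lambda$, the limit is $\min\{m+q,r(\Lambda)\}$ from rest with free final time, and $\min\{m+q,r_0(\Lambda)\}$ in a fixed time. Generic real-analytic ensembles attain these limits on small balls.

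We have not estimated the radius of those balls or the size of the inputs. Nor have we characterized the pairs $(A,B)$ that can be repaired over a given large set $\Sigma$. Proposition~\ref{prop:disk} and the oscillators of Section~\S\ref{sec:obstructions} show that both outcomes occur.

\end{document}
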